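# Oracle-Efficient Distributed Estimation for High-Dimensional Multi-Site Data with Heterogeneous Weak Hidden Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a sparse linear regression shared by $K$ sites, each with its own hidden confounders. We construct a distributed estimator that recovers the support at the signal level of the pooled sample and is asymptotically normal. Its covariance is that of an oracle which pools the data, observes the confounders and knows the support. Suppose there are $n$ observations per site, $N=Kn$ in total, $p$ predictors and $s$ active predictors. With bounded loadings and boundedly many confounders, it suffices that the smallest squared singular value of each loading matrix dominates $\log K$ and
$$\Lambda_*=s+\sqrt{sp/n}+\min\{N,\rho\sqrt{sN}\},$$
where $\rho$ measures the dependence among the idiosyncratic errors. We prove that dominating $\Lambda_*$ is necessary for every estimator, even with pooled data. The sparsity may exceed the local sample size, and when $\rho=0$ the number of sites may be $e^{o(n)}$. When each site can select variables on its own, two rounds of low-dimensional messages suffice.

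*Key words and phrases:* Determinantal weighting, distributed estimation, hidden confounders, oracle property, weak factors.

## 1. Introduction

Multi-site studies often seek a regression coefficient that is common to all sites, although each site has its own unmeasured batch or population effects. Combining sites reduces variance, but it need not reduce the bias that these effects leave in local estimates. A bias that is harmless at one site can therefore invalidate the combined analysis. We ask how strongly the confounders must load on the predictors for their effect to be removable at the accuracy of the whole sample.

Without confounding, averages of debiased lasso estimators attain pooled accuracy provided there are not too many sites (Lee et al., 2017; Battey et al., 2018). Bias correction (Gu and Chen, 2023) and repeated exchange of gradients (Wang et al., 2017) relax restrictions of this kind. These methods do not address hidden confounders.

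For a single confounded dataset, Ćevid et al. (2020) shrink the leading singular values of the design. Let $\Lambda$ denote the smallest squared singular value of the loading matrix. Guo et al. (2022) obtain inference for one coefficient when $\Lambda\gg n+\sqrt p+p/n$, up to logarithms. Sun et al. (2024) assume $\Lambda\asymp p$, and Wang and Shah (2025) treat nonlinear links under conditions that include $\Lambda\gtrsim p^{5/6}$. These three papers need no lower bound on the nonzero coefficients, but their guarantees are at the accuracy of one site.

The closest work is Li et al. (2026), who combine spectral deconfounding, debiasing and majority voting. Their Theorems 2 and 3 give selection consistency and joint asymptotic normality. For balanced sites with $p\ge 2n$, the hypotheses of their Theorem 3 force
$$\Lambda\gg N+p\sqrt{Ks\log p},\qquad Ks^3\log p\ll n; \tag{1.1}$$
see Proposition 2. The first condition excludes bounded loadings, for which $\Lambda\lesssim p$. The second requires fewer sites than observations per site.

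We propose a different estimator. Each site builds two proxies for its confounders from disjoint observations and disjoint predictors, and uses one as an instrument for the other. It then multiplies its estimating function by a determinant. This makes the expectation exactly computable and prevents the bias of matrix inversion from accumulating across sites. The central site solves the combined equations by iterative thresholding.

Our main results give the oracle property under much weaker conditions. With bounded loadings and boundedly many confounders, (1.1) is replaced by
$$\Lambda\gg\Lambda_*+\log K,\qquad s\log p\ll N,\qquad \log(pN)\ll n. \tag{1.2}$$
We assume no restricted eigenvalue condition, precision matrix estimator or variance estimator, and the limiting covariance is efficient. A lower bound shows that each of the three terms of $\Lambda_*$ is necessary, with no logarithmic gap. For example, with uncorrelated idiosyncratic errors, fixed $s$, $p=n^2$ and $K=n^{10}$, it suffices that $\Lambda\gg p^{1/4}$.

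Section 2 gives the model, Section 3 the estimator, and Section 4 the theory. Section 5 concludes. All proofs are in the Supplementary Materials that follow it.

## 2. Model and notation

### 2.1 Notation

We write $[p]=\{1,\dots,p\}$, and $e_j$ is the $j$th coordinate vector. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\operatorname{adj}$ is the adjugate. Put $\|x\|_{\psi_2}=\sup_{r\ge1}r^{-1/2}(\mathsf E|x|^r)^{1/r}$. For a random vector, take the supremum over unit linear functionals.

Limits are along a sequence of models with $N\to\infty$, in which every parameter may vary. We write $a\ll b$ for $a/b\to0$ and $a\lesssim b$ for $a=O(b)$. The letter $C$ denotes constants depending only on $C_0$ in Assumption 1.

### 2.2 Model description

We use the model of Li et al. (2026). Site $k\in[K]$ observes $n_k$ independent and identically distributed rows of
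$$Y^{(k)}=X^{(k)}\beta+H^{(k)}\phi^{(k)}+\xi^{(k)},\qquad X^{(k)}=H^{(k)}\Psi^{(k)}+E^{(k)}, \tag{2.1}$$
where $\Psi^{(k)}\in\mathbb R^{q_k\times p}$ and $q_k\ge1$. The sites are independent. The unobserved $H^{(k)}$, $E^{(k)}$ and $\xi^{(k)}$ are centered and mutually independent, with row covariances $I_{q_k}$, $\Sigma^{(k)}$ and $\sigma_k^2$. All parameters, including $q_k$, are unknown.

Let $N=\sum_kn_k$, $\mathcal A=\{j:\beta_j\ne0\}$ and $s=|\mathcal A|\ge1$. Confounder strength and idiosyncratic dependence are measured by
$$\Lambda_k=\lambda_{\min}\big(\Psi^{(k)}\Psi^{(k)\mathrm T}\big),\qquad \rho_k=\max_j\sum_{l\ne j}|\Sigma^{(k)}_{jl}|.$$
Our benchmark is
$$\Gamma=\frac1N\sum_{k=1}^K\frac{n_k}{\sigma_k^2}\Sigma^{(k)}_{\mathcal A,\mathcal A}.$$
Under Gaussian noise, $N\Gamma$ is the efficient Fisher information for $\beta_{\mathcal A}$ when the data are pooled, $\mathcal A$ is known and the $H^{(k)}$ are observed.

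## 3. Determinant-weighted distributed estimation

We first construct instruments at one site and then combine the sites.

### 3.1 Instruments at one site

Assign each predictor independently and uniformly to one of three blocks $\mathcal J_1,\mathcal J_2,\mathcal J_3$, using a seed shared by all sites. Let $\Pi_g$ be the coordinate projection onto $\mathcal J_g$, with $g$ read modulo 3.

Site $k$ divides its sample into five folds $(X_f,Y_f)$ of size $m=m_k=\lfloor n_k/5\rfloor$ and discards any remainder. We omit the index $k$ when no confusion arises.

**Step 1. Proxies:** For each $g$, let $U_{1,g}$ and $U_{2,g}$ contain the left and right singular vectors of $X_1\Pi_gX_2^{\mathrm T}$ whose singular values exceed $A_1\sqrt{mp}$. Set $R_{a,g}=\Pi_gX_a^{\mathrm T}U_{a,g}$ for $a=1,2$.

**Step 2. Deconfounding:** For block $g$, take $R_1=R_{1,g+1}$ and $R_2=R_{2,g+2}$. For $f=3,4,5$, put $\hat G_f=R_1^{\mathrm T}X_f^{\mathrm T}X_fR_2/m$. On a working fold $f\in\{4,5\}$, define
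$$W_g=\frac{\det(\hat G_f)I_m-m^{-1}X_fR_2\operatorname{adj}(\hat G_f)R_1^{\mathrm T}X_f^{\mathrm T}}{\det\hat G_3},\qquad Z=\sum_{g=1}^3W_g^{\mathrm T}X_f\Pi_g. \tag{3.1}$$
Set $W_g=0$ if the expression is undefined.

When $\hat G_f$ is invertible, $W_g$ equals $\det\hat G_f/\det\hat G_3$ times the residual matrix of a regression on $X_fR_2$ with instruments $X_fR_1$.

### 3.2 Distributed estimation

Let $N_0=\sum_km_k$. Given a working fold $f$ and weights $w_k$, define
$$S(\theta)=\frac1{N_0}\sum_kw_kZ^{(k)\mathrm T}\big(Y_f^{(k)}-X_f^{(k)}\theta\big),\qquad \hat\Gamma=\frac1{N_0}\sum_kw_kZ^{(k)\mathrm T}X_f^{(k)}.$$
Put $\gamma=1/(2C_0^4)$, $\delta=1/(64C_0^7)$, $\tau=A_2\sqrt{(\log p)/N}$ and $\tau_0=\max\{\tau,\|S(0)\|_\infty\}$. Starting from $\theta^0=0$, the central site iterates
$$\theta^{t+1}=\mathcal T_{\tau_t}\{\theta^t+\gamma S(\theta^t)\},\qquad \tau_t=\max\{\tau,(1-\delta)^t\tau_0\}, \tag{3.2}$$
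where $\mathcal T_x$ sets to zero the entries of absolute value at most $x$. It returns $\theta^T$ for the first $T$ with $(1-\delta)^T\tau_0\le\delta\tau/N$.

**Step 1. Preliminary estimation:** Run (3.2) with $f=4$ and $w_k=1$, obtaining $\tilde\beta$. Site $k$ computes $\|W_1(Y_4-X_4\tilde\beta)\|/\sqrt m$ and projects it onto $[1/C_0,2C_0]$, obtaining $\hat\sigma_k$.

**Step 2. Weighted estimation:** Run (3.2) with $f=5$ and $w_k=\hat\sigma_k^{-2}$.

**Step 3. Averaging:** Carry out the whole construction for the five cyclic relabelings of the folds. Let $\hat\beta$ be the average of the five outputs of Step 2, and let $\hat{\mathcal A}$ be its support.

**Remark 1.** Each iteration requires one $p$-vector from each site. There is also a *two-round procedure*. First, each site runs Steps 1–3 on its own data, as if $K=1$, and sends its selected set. The central site returns the set $\hat{\mathcal A}$ of predictors chosen by more than half of the sites. Second, for each relabeling, each site sends the entries of $w_kZ^{\mathrm T}X_5$ and $w_kZ^{\mathrm T}Y_5$ indexed by $\hat{\mathcal A}$, using its locally computed weight. The central site solves $S_{\hat{\mathcal A}}(\theta)=0$ among vectors supported on $\hat{\mathcal A}$ and averages the five solutions. This round costs $O(K|\hat{\mathcal A}|^2)$ numbers, as in Li et al. (2026).

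**Remark 2.** Several ingredients come from earlier work. Factor proxies with independently obtained weights are studied by Fan and Liao (2022). Using some indicators as instruments for others goes back to Madansky (1964), and Anatolyev and Mikusheva (2022) obtain instruments in weak factor models by sample splitting. Dereziński and Mahoney (2019) use determinant weights to remove inversion bias from distributed Newton steps. Decreasing thresholds follow Ndaoud (2020), voting follows Chen and Xie (2014), and Step 3 is cross-fitting (Chernozhukov et al., 2018). Gu and Chen (2023) also separate estimated weights from the estimates they multiply.

## 4. Theoretical properties

We study the instruments, then the distributed estimator, and finally the necessity of the strength condition.

### 4.1 Theoretical properties of the local instruments

Let $h_k=\max\{1,\|H^{(k)}_{1,\cdot}\|_{\psi_2}\}$, and define
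$$L_k=\max\Big\{h_k\sqrt{q_k},\ \max_j\|\Psi^{(k)}e_j\|,\ \|\phi^{(k)}\|\Big\},$$
$$\epsilon_k=\frac1{\sqrt{\Lambda_k}}+\frac{\sqrt{p/n_k}}{\Lambda_k},\qquad B_k=\|\phi^{(k)}\|\min\Big\{\frac1{\sqrt{\Lambda_k}},\frac{\rho_k\sqrt sL_k}{\Lambda_k}\Big\}.$$

**Assumption 1.** *For a fixed $C_0\ge2$ and all $k$, the rows of $E^{(k)}$ and the entries of $\xi^{(k)}$ have $\psi_2$-norm at most $C_0$. Moreover, $\lambda_{\min}(\Sigma^{(k)})\ge1/C_0$ and $\sigma_k\ge1/C_0$.*

**Assumption 2.** *We have $n_k\le p$, $s\log p\ll N$ and $\max_kh_k^4q_k^2\{q_k+\log(pN)\}/n_k\to0$.*

**Assumption 3.** *We have*
$$\max_k\sqrt sL_k\epsilon_k\to0,\qquad \max_k\frac{L_k^2\log(2Kq_k)}{\Lambda_k}\to0,\qquad \frac1{\sqrt N}\sum_kn_kB_k\to0.$$

**Remark 3.** The quantity $\epsilon_k$ bounds the noise in the proxies, and $B_k$ bounds the remaining bias. Only $B_k$ is compared with $N^{-1/2}$, and it vanishes when $\Sigma^{(k)}$ is diagonal. The loading matrices may be ill conditioned. If $n_k=n$, $L_k\lesssim1$, $\Lambda_k\ge\Lambda$, $\rho_k\le\rho$ and $n\le p$, then (1.2) implies Assumptions 2 and 3.

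Call the weights *admissible* for fold $f$ if they lie in $[(2C_0)^{-2},C_0^2]$ and depend only on the blocks and on folds $1,\dots,f-1$. Write
$$\bar\Gamma=\frac1{N_0}\sum_kw_km_k\Sigma^{(k)},\qquad S^H=\frac1{N_0}\sum_kw_kZ^{(k)\mathrm T}H_f^{(k)}\phi^{(k)}.$$
Proposition 1 shows that the instruments behave like the unobserved idiosyncratic errors, and that the confounding term is negligible at the pooled scale.

**Proposition 1.** *Let Assumptions 1–3 hold, let $A_1$ be a sufficiently large constant, and let the weights be admissible for $f\in\{4,5\}$. For fixed $\kappa\ge1$, let $\mathcal V$ consist of the vectors of norm at most one with at most $\kappa s$ nonzero entries. Then:*

*(a) $\sup_{v\in\mathcal V}\sum_k\big(\|Zv-E_fv\|^2+\|W_1X_fv-E_fv\|^2\big)=o_P(N)$;*

*(b) $\sup_{u,v\in\mathcal V}|u^{\mathrm T}(\hat\Gamma-\bar\Gamma)v|=o_P(1)$;*

*(c) $\|S^H_{\mathcal A}\|=o_P(N^{-1/2})$ and $\|S^H\|_\infty=o_P(\sqrt{(\log p)/N})$.*

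### 4.2 Theoretical properties of the distributed estimator

**Theorem 1.** *There are constants $A_1,A_2,A_3$, depending only on $C_0$, with the following property. Under Assumptions 1–3, if*
$$\min_{j\in\mathcal A}|\beta_j|\ge A_3\sqrt{(\log p)/N}, \tag{4.1}$$
*then, with probability tending to one, $\hat{\mathcal A}=\mathcal A$ and the procedure uses $O(\log\{N(1+\|\beta\|)\})$ rounds.*

Condition (4.1) is automatic when the nonzero coefficients are bounded away from zero. For $s\le p/2$, its order cannot be improved even without confounding (Wainwright, 2009). The next theorem is our main result.

**Theorem 2.** *Under the conditions of Theorem 1, for fixed $l$ and any deterministic $D\in\mathbb R^{l\times s}$ with $DD^{\mathrm T}=I_l$,*
$$\sqrt N\,D\,\Gamma^{1/2}(\hat\beta_{\mathcal A}-\beta_{\mathcal A})\xrightarrow{d}\mathcal N(0,I_l). \tag{4.2}$$
*The matrix $\hat\Gamma$ from Step 2 of Section 3.2 satisfies $\|\hat\Gamma_{\mathcal A,\mathcal A}-\Gamma\|=o_P(1)$.*

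When the signals are visible locally, iteration between sites is unnecessary.

**Corollary 1.** *Under Assumptions 1–3, put $n_{\min}=\min_kn_k$. Suppose that $s\log p\ll n_{\min}$, $\max_k\sqrt{n_k}B_k\to0$ and $\min_{j\in\mathcal A}|\beta_j|\ge A_3\sqrt{(\log p)/n_{\min}}$. Then the two-round procedure satisfies $\mathsf P(\hat{\mathcal A}=\mathcal A)\to1$ and (4.2).*

To compare hypotheses, take $n_k=n$ and $q_k=q$. Let $M$ be a common bound on the $\psi_2$-norms of the individual predictors, and let $\Lambda=\min_k\Lambda_k$. The hypotheses of Theorem 3 of Li et al. (2026) imply Assumption 1, apart from the lower bound on $\sigma_k$. They also imply
$$\begin{gathered}1\lesssim M^2\lesssim q\log p,\qquad \|\phi^{(k)}\|^2\lesssim q\sqrt{\log p},\qquad s^{3/2}\Delta M^2\sqrt{K\log p}\to0,\\ \Lambda\gg Nq\sqrt{\log p}+\Delta pq\sqrt{Ns\log p}.\end{gathered} \tag{4.3}$$
Here $\Delta$ is their precision matrix error: a local Gram matrix times its estimated inverse differs from $I_p$ by $O(\Delta)$ in every entry, with probability tending to one.

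**Proposition 2.** *In this setting, if $p\ge2n$, then (4.3) implies (1.1), Assumptions 2 and 3, $s\log p\ll n$ and $\max_k\sqrt nB_k\to0$.*

Thus, for noise levels and nonzero coefficients bounded away from zero, Corollary 1 covers this whole regime with two rounds of communication.

### 4.3 Necessity of the strength condition

Let $\Theta$ consist of the Gaussian models (2.1) that satisfy the following conditions:

- $n_k=n$, $q_k=1$, $\mathcal A=[s]$ and $\min_{j\in\mathcal A}|\beta_j|\ge1$;
- $\Lambda_k\ge\Lambda$ and $\rho_k\le\rho$, where $\rho\ge0$;
- every loading and every $\phi^{(k)}$ lies in $[-1,1]$;
- $\sigma_k^2$ and the eigenvalues of $\Sigma^{(k)}$ lie in $[1/2,2]$.

An estimator $\check\beta$ is *oracle efficient* if
$$\sqrt N\,u^{\mathrm T}(\check\beta_{\mathcal A}-\beta_{\mathcal A})/(u^{\mathrm T}\Gamma^{-1}u)^{1/2}\xrightarrow{d}\mathcal N(0,1)$$
along every sequence of models in $\Theta$ and of unit vectors $u$.

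**Theorem 3.** *Let $\log(pN)\ll n\le p$, $s\log p\ll N$, $s\le p/2$ and $1\le\Lambda\le p/4$. Put $\Lambda_*=s+\sqrt{sp/n}+\min\{N,\rho\sqrt{sN}\}$.*

*(a) If $\Lambda\gg\Lambda_*+\log K$, then $\hat\beta$ is oracle efficient.*

*(b) If $\liminf\Lambda/\Lambda_*<\infty$, then no estimator is oracle efficient, even with pooled data and known support.*

*(c) If $\Lambda\ll\Lambda_*$, then no estimator of $s^{-1/2}\sum_{j\in\mathcal A}\beta_j$ is $\sqrt N$-consistent uniformly over $\Theta$.*

**Remark 4.** Whenever $\log K\lesssim\Lambda_*$, oracle efficiency is possible if and only if $\Lambda\gg\Lambda_*$. This proviso holds, for instance, if $p\ge n\log^2K$ or if $\rho$ is bounded away from zero. The three terms of $\Lambda_*$ are the costs of recovering the confounders, learning their loadings, and distinguishing them from idiosyncratic correlation. For $K=s=1$, the second term is the familiar spiked covariance threshold (Baik et al., 2005). With $\rho\asymp1$ and $\Lambda\asymp p$ in addition, the third gives the condition $\sqrt n\ll p$ of Bai and Ng (2006).

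## 5. Conclusion

We have determined the confounder strength needed for oracle-efficient inference with multi-site data, and attained it with a distributed estimator. Each site needs only a consistent proxy for its confounders. The requirement that grows polynomially with the total sample size comes solely from correlation among the idiosyncratic errors.

Some limitations remain. Our tuning constants depend on $C_0$ and are conservative, and we have not studied numerical performance. We do not claim optimal dependence on growing $q_k$, or that the $\log K$ term is necessary. Inference here also relies on the signal condition (4.1).

## Supplementary Materials

### S1. Preliminary bounds

We use two standard tools.

First, let $(a_i,b_i)_{i\le m}$ be independent and identically distributed pairs of vectors, with total dimension $d$ and $\psi_2$-norms at most $\alpha_1,\alpha_2$. Bernstein's inequality and a net argument (Vershynin, 2018, Sections 2.8 and 4.4) give, with probability at least $1-2e^{-t}$,
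$$\Big\|\sum_i(a_ib_i^{\mathrm T}-\mathsf Ea_ib_i^{\mathrm T})\Big\|\le C\alpha_1\alpha_2\{\sqrt{m(d+t)}+d+t\}. \tag{S.1}$$
Hence, for fixed $A\in\mathbb R^{p\times d}$ and $A'\in\mathbb R^{p\times p}$, each of
$$\|E_fA\|\le C\|A\|\sqrt{m+d},\qquad \|E_1A'E_2^{\mathrm T}\|\le C\|A'\|\sqrt{mp} \tag{S.2}$$
fails with probability at most $4e^{-m}$. The second bound follows by applying the first to $E_2$, and then to $E_1$ conditionally on $E_2$.

Second, consider a sum of independent positive semidefinite $q\times q$ matrices, each of norm at most $R$. If the smallest eigenvalue of its mean is $\mu$, then its own smallest eigenvalue is at least $\mu/2$ except with probability $qe^{-\mu/(8R)}$ (Tropp, 2012).

Put $t_k=A_0\{q_k+\log(pN)\}$ and $\eta_k=h_k^2\sqrt{t_k/m_k}$, where the constant $A_0\ge2$ is chosen in Section S2. By Assumption 2, $\max_kq_k\eta_k\to0$. Also $\sum_kpe^{-t_k}\to0$. Deterministic $o(\cdot)$ terms below are uniform in $k$.

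At a given site, let
$$\Psi_g=\Psi\Pi_g,\quad \Psi_g^+=\Psi_g^{\mathrm T}(\Psi_g\Psi_g^{\mathrm T})^{-1},\quad \Sigma^\circ=\Sigma-\operatorname{diag}(\Sigma),\quad \bar\rho=\min\{1,\rho\}.$$
Note that $\|\Sigma^\circ\|\le C\bar\rho$.

**Lemma S1.** *With probability tending to one, the following holds for all sites and blocks. We have $\lambda_{\min}(\Psi_g\Psi_g^{\mathrm T})\ge\Lambda/6$. The matrices $R_1,R_2$ for block $g$ have $q$ columns, and $V_a=R_a(\Psi R_a)^{-1}$ is well defined. Moreover,*
$$\|V_a\|\le C\epsilon,\qquad \|V_1^{\mathrm T}\Sigma V_2\|\le\frac{C\bar\rho}\Lambda,\qquad \max_{j\in\mathcal J_g}\|e_j^{\mathrm T}\Sigma V_2-e_j^{\mathrm T}\Sigma^\circ\Psi_{g+2}^+\|\le\frac{C\bar\rho}\Lambda. \tag{S.3}$$

*Proof.* The eigenvalue bound fails with probability at most $\sum_k3q_k\exp\{-\Lambda_k/(24L_k^2)\}$, which tends to zero by Assumption 3. Condition on blocks for which it holds. We now use $O(p)$ instances of (S.1) and (S.2) per site, each failing with probability $O(e^{-t_k})$. They therefore hold simultaneously with probability tending to one.

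Put $P_g=\Pi_g-\Psi_g^+\Psi_g$, an orthogonal projection, and $\tilde H_a=H_a+E_a\Psi_g^+$. Then
$$X_a\Pi_g=\tilde H_a\Psi_g+E_aP_g,\qquad X_1\Pi_gX_2^{\mathrm T}=\tilde H_1\Psi_g\Psi_g^{\mathrm T}\tilde H_2^{\mathrm T}+E_1P_gE_2^{\mathrm T}.$$
We have $\|H_a^{\mathrm T}H_a/m-I\|\le C\eta$ and $\|E_a\Psi_g^+\|\le C\sqrt{m/\Lambda}$. Thus all $q$ singular values of $\tilde H_a$ are at least $\sqrt m/2$.

The first term of $X_1\Pi_gX_2^{\mathrm T}$ therefore has rank $q$, with nonzero singular values at least $m\Lambda/24$. The second has norm at most $C\sqrt{mp}=o(m\Lambda)$. By Weyl's inequality, exactly $q$ singular values exceed $A_1\sqrt{mp}$ when $A_1$ is large, and they are at least $m\Lambda/48$.

The singular vector equations show that the component of $U_{a,g}$ orthogonal to the columns of $\tilde H_a$ has norm at most $C\sqrt{mp}/(m\Lambda)=o(1)$. Hence $\|(\tilde H_a^{\mathrm T}U_{a,g})^{-1}\|\le4/\sqrt m$. Since $\Psi R_{a,g}=\Psi_g\Psi_g^{\mathrm T}\tilde H_a^{\mathrm T}U_{a,g}$, we obtain
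$$R_{a,g}(\Psi R_{a,g})^{-1}=\Psi_g^++P_gE_a^{\mathrm T}\Xi_{a,g},\qquad \|\Xi_{a,g}\|\le\frac C{\sqrt m\Lambda}, \tag{S.4}$$
where $\Xi_{a,g}=U_{a,g}(\tilde H_a^{\mathrm T}U_{a,g})^{-1}(\Psi_g\Psi_g^{\mathrm T})^{-1}$. As $\|E_a\|\le C\sqrt p$, the first bound in (S.3) follows.

The matrices $V_1,V_2$ and the vectors $e_j$, $j\in\mathcal J_g$, are supported on different blocks. We may thus replace $\Sigma$ by $\Sigma^\circ$ in the other two bounds. By (S.2), for all $a,g,g',j$,
$$\|E_aP_g\Sigma^\circ\Psi_{g'}^+\|\le C\bar\rho\sqrt{m/\Lambda},\quad \|E_1P_g\Sigma^\circ P_{g'}E_2^{\mathrm T}\|\le C\bar\rho\sqrt{mp},\quad \|E_aP_g\Sigma^\circ e_j\|\le C\bar\rho\sqrt m.$$
Expanding with (S.4) gives
$$\|V_1^{\mathrm T}\Sigma^\circ V_2\|\le C\bar\rho\{\Lambda^{-1}+\Lambda^{-3/2}+\sqrt{p/m}\,\Lambda^{-2}\}\le C\bar\rho/\Lambda.$$
The last bound in (S.3) follows from (S.4) and the bound on $\|E_aP_g\Sigma^\circ e_j\|$. ∎

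The matrix $W_g$ is unchanged when $R_a$ is multiplied on the right by an invertible matrix. We therefore replace $R_a$ by $V_a$ from now on, including in $\hat G_f$.

Fix a fold $f\ge3$ and omit its index. For block $g$ and $j\in\mathcal J_g$, define
$$F_a=XV_a=H+EV_a,\quad G=I_q+V_1^{\mathrm T}\Sigma V_2,\quad x_j=e_j-V_1\Psi e_j,\quad y=V_2\phi,$$
$$\zeta_j=x_j^{\mathrm T}(E^{\mathrm T}E-m\Sigma)y,\qquad \zeta'=F_1^{\mathrm T}Ey-mV_1^{\mathrm T}\Sigma y.$$
Here $\|x_j\|\le2$ and $\|y\|\le CL\epsilon\le1$. Given the earlier folds, the rows of $F_a$ have $\psi_2$-norm at most $Ch$.

Let $\mathcal G_k$ be the event that, for all blocks and indices,
$$\begin{gathered}\|\hat G_f-G\|\le C\eta,\qquad \|H\|\le2\sqrt m,\qquad \|EV_a\|\le C\epsilon\sqrt m,\\ \|F_2^{\mathrm T}Ex_j\|\le Cm(\epsilon+\eta/h),\qquad |\zeta_j|\le m\|y\|,\qquad \|\zeta'\|\le mh\|y\|.\end{gathered} \tag{S.5}$$
By (S.1) and (S.2), its conditional failure probability is at most $Cpe^{-t_k}$. Since $q/\Lambda\le L^2\epsilon^2\to0$, on $\mathcal G_k$ we have $\|\hat G_f-I\|=o(1/q)$. In particular, $\det\hat G_f=1+o(1)$.

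### S2. Proof of Proposition 1

Condition on the blocks and on all variables in folds $1,\dots,f-1$. We may assume that Lemma S1 holds and that $\det\hat G_3=1+o(1)$ at every site. The weights are now fixed, and the sites remain independent. The event $\bigcap_k\mathcal G_k$ for fold $f$ has probability tending to one.

*Parts (a) and (b).* Let $P_H$ be the projection onto the columns of $H$. Bernstein's inequality, with a union bound over supports and nets, gives
$$\sup_{u,v\in\mathcal V}\Big|\sum_kw_ku^{\mathrm T}(E^{\mathrm T}E-m\Sigma)v\Big|=O_P(\sqrt{Ns\log p})=o_P(N). \tag{S.6}$$
In particular, $\sup_{v\in\mathcal V}\sum_k\|Ev\|^2\le CN$ with probability tending to one. Also,
$$\sup_{v\in\mathcal V}\sum_k\|P_HEv\|^2=O_P\Big(\sum_kq_k+s\log p\Big)=o_P(N). \tag{S.7}$$
To see this, condition on the confounders and stack the errors into a matrix $\mathbf E$. The square root of the sum is the supremum of $z^{\mathrm T}\mathbf Ev$ over unit $z$ in a fixed subspace of dimension at most $\sum_kq_k$. Each such variable is centered with bounded $\psi_2$-norm, so nets for $z$ and $v$ give (S.7).

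On $\mathcal G_k$, we have $W_g=(1+o(1))Q$, where $Q=I-F_2(F_1^{\mathrm T}F_2)^{-1}F_1^{\mathrm T}$ and $\|Q\|\le C$. For $v\in\mathcal V$,
$$Xv=F_a\Psi v+Ev-EV_a\Psi v,\qquad \|EV_a\Psi v\|\le C\epsilon\sqrt m\,L\sqrt{\kappa s}=o(\sqrt m). \tag{S.8}$$
Furthermore, $QF_2=0$ and
$$\|(I-Q)Ev\|\le Cm^{-1/2}\|F_1^{\mathrm T}Ev\|\le C\|P_HEv\|+C\epsilon\|Ev\|.$$
Together with (S.6) and (S.7), this gives $\sup_v\sum_k\|W_gXv-Ev\|^2=o_P(N)$. Exchanging $F_1$ and $F_2$ gives the same bound for $W_g^{\mathrm T}$. Applying it to $\Pi_gv$ and summing over $g$ proves (a).

Since $F_1^{\mathrm T}W_g=0$,
$$u^{\mathrm T}Z^{\mathrm T}Xv=\sum_g(E\Pi_gu-EV_1\Psi\Pi_gu)^{\mathrm T}W_gXv.$$
By the preceding bounds and Cauchy–Schwarz, the weighted sum over sites equals $\sum_kw_ku^{\mathrm T}E^{\mathrm T}Ev+o_P(N)$, uniformly in $u,v\in\mathcal V$. Now (S.6) proves (b).

*Part (c).* For $j\in\mathcal J_g$, put
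$$b_{kj}=|e_j^{\mathrm T}\Sigma^\circ\Psi_{g+2}^+\phi|+\bar\rho L\|\phi\|/\Lambda.$$
Lemma S1 gives
$$|x_j^{\mathrm T}\Sigma y|+\|V_1^{\mathrm T}\Sigma y\|\le Cb_{kj}. \tag{S.9}$$
The rows of $\Psi_g^+$ have norm at most $6L/\Lambda$, so $b_{kj}\le7\rho L\|\phi\|/\Lambda$. Also $\|\Sigma^\circ\Psi_g^+\phi\|\le C\|\phi\|/\sqrt\Lambda$ and $\sqrt sL\le\sqrt\Lambda$. Therefore
$$\Big(\sum_{j\in\mathcal B}b_{kj}^2\Big)^{1/2}\le CB_k\qquad\text{whenever }|\mathcal B|\le s. \tag{S.10}$$

We have $Xe_j=F_1\Psi e_j+Ex_j$ and $H\phi=F_2\phi-Ey$. The identities $F_1^{\mathrm T}W_g=0$ and $W_gF_2=0$, with the formula for a bordered determinant, yield
$$e_j^{\mathrm T}Z^{\mathrm T}H\phi=-\frac{\chi_{kj}}{\det\hat G_3},\qquad \chi_{kj}=m\det\Big(\frac1m[F_1,Ex_j]^{\mathrm T}[F_2,Ey]\Big). \tag{S.11}$$
This holds even when $\hat G_f$ is singular.

For independent and identically distributed pairs $(a_i,b_i)$ in $\mathbb R^r\times\mathbb R^r$,
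$$\mathsf E\det\Big(\sum_{i=1}^ma_ib_i^{\mathrm T}\Big)=m(m-1)\cdots(m-r+1)\det(\mathsf Ea_1b_1^{\mathrm T}).$$
Indeed, expand the determinant linearly in each row. Terms using an observation twice have two proportional rows, and the remaining terms have independent rows. Taking $r=q+1$ and using (S.9), we obtain
$$|\mathsf E\chi_{kj}|\le m|\det G|\,\big|x_j^{\mathrm T}\Sigma y-x_j^{\mathrm T}\Sigma V_2G^{-1}V_1^{\mathrm T}\Sigma y\big|\le Cmb_{kj}. \tag{S.12}$$

Next we truncate. The matrix inside the determinant in (S.11) has a mean of bounded norm. Integrating (S.1) shows that its spectral norm has $L^{2q+2}$-norm at most $C+Ch^2\sqrt{q/m}\le C$. Thus $(\mathsf E\chi_{kj}^2)^{1/2}\le mC^{q+1}$, with $C$ independent of $A_0$. For $A_0$ sufficiently large, Cauchy–Schwarz gives
$$|\mathsf E\chi_{kj}\mathbb I(\mathcal G_k^c)|\le mC^{q+1}(Cpe^{-t_k})^{1/2}\le m/(pN). \tag{S.13}$$

On $\mathcal G_k$, the Schur complement formula, (S.5) and (S.9) give
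$$|\chi_{kj}|\le C\{mb_{kj}+|\zeta_j|+(\epsilon+\eta/h)\|\zeta'\|\}.$$
Use (S.1) for $t\le m$, and the last two bounds of (S.5) for $t>m$. This shows that $\zeta_j\mathbb I(\mathcal G_k)$ and $\|\zeta'\|\mathbb I(\mathcal G_k)$ have $\psi_2$-norms at most $C\sqrt m\|y\|$ and $Ch\sqrt{mq}\|y\|$, respectively. Since $(\epsilon+\eta/h)h\sqrt q\to0$,
$$\|\chi_{kj}\mathbb I(\mathcal G_k)\|_{\psi_2}\le C(mb_{kj}+\sqrt mL\epsilon). \tag{S.14}$$

Let $\tilde S_j$ be $S_j^H$ with its $k$th summand multiplied by $\mathbb I(\mathcal G_k)$. Bound its mean by (S.12) and (S.13), and its centered part by independence and (S.14). This gives
$$\|\tilde S_j\|_{\psi_2}\le\nu_j:=C\Big\{\frac1N\sum_kn_kb_{kj}+\frac{\max_kL_k\epsilon_k}{\sqrt N}+\frac1{pN}\Big\}.$$
By (S.10), Minkowski's inequality and Assumption 3, $\max_{|\mathcal B|\le s}\|\nu_{\mathcal B}\|=o(N^{-1/2})$. Markov's inequality gives the first bound in (c) for $\tilde S$, and a sub-Gaussian union bound gives the second. Finally, $\tilde S=S^H$ on $\bigcap_k\mathcal G_k$. ∎

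### S3. Proof of Theorem 1

Let $\beta^o$ be the vector supported on $\mathcal A$ that solves $S_{\mathcal A}(\beta^o)=0$. Put $r=\lceil\delta^{-2}\rceil s$.

**Lemma S2.** *Suppose that*
$$\max_{|\mathcal B|\le s+2r}\|(I-\gamma\hat\Gamma)_{\mathcal B,\mathcal B}\|\le1-4\delta, \tag{S.15}$$
*that $\|S(\beta^o)\|_\infty\le\delta\tau$, and that $\min_{j\in\mathcal A}|\beta^o_j|\ge\tau/\delta$. Then $\theta^T$ has support $\mathcal A$ and $\|\theta^T-\beta^o\|\le\sqrt s\,\tau/N$.*

*Proof.* By (S.15), $\|(\hat\Gamma_{\mathcal A,\mathcal A})^{-1}\|\le\gamma/(4\delta)$. Thus $\beta^o$ exists and $\|\beta^o\|\le\sqrt s\,\tau_0/\delta$. We show by induction that $\theta^t$ has fewer than $r$ nonzero entries outside $\mathcal A$, and that
$$d_t:=\|\theta^t-\beta^o\|\le(1-\delta)^t\sqrt s\,\tau_0/\delta.$$

Before thresholding, the next iterate is $z=\beta^o+v+\gamma S(\beta^o)$, where $v=(I-\gamma\hat\Gamma)(\theta^t-\beta^o)$. By (S.15), $\|v_{\mathcal A\cup\mathcal B}\|\le(1-4\delta)d_t$ whenever $|\mathcal B|\le r$.

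If $j\notin\mathcal A$ survives thresholding, then $|v_j|\ge(1-\delta)|z_j|>(1-\delta)\tau_t$. Having $r$ such indices would give $\sqrt r(1-\delta)\tau_t<(1-4\delta)\sqrt s\,\tau_t/\delta$, which is impossible.

For $j\in\mathcal A$, the new error is $v_j$ if $j$ survives. Otherwise its absolute value is $|\beta^o_j|\le|v_j|+\tau_t$. Since $(1-4\delta)/(1-\delta)\le1-2\delta$,
$$d_{t+1}\le(1-2\delta)d_t+\sqrt s\,\tau_t.$$
This completes the induction step when $\tau_t=(1-\delta)^t\tau_0$. When $\tau_t=\tau$, a deleted active index satisfies $|\beta_j^o|\le|v_j|/(1-\delta)$. Then $d_{t+1}\le(1-2\delta)d_t$, which also suffices.

The stopping rule gives $d_T\le\sqrt s\,\tau/N<\tau$. Every nonzero entry of $\theta^T$ and of $\beta^o$ exceeds $\tau$ in absolute value, so their supports agree. ∎

We verify the hypotheses for any admissible weights. The eigenvalues of $\gamma\bar\Gamma$ lie in $[8\delta,1]$. Hence Proposition 1(b) gives (S.15) with probability tending to one.

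Write $S(\beta)=S^H+S^\xi$, where $S^\xi=N_0^{-1}\sum_kw_kZ^{\mathrm T}\xi_f$. Then
$$\beta^o_{\mathcal A}-\beta_{\mathcal A}=(\hat\Gamma_{\mathcal A,\mathcal A})^{-1}S_{\mathcal A}(\beta),\qquad S_j(\beta^o)=S_j(\beta)-\hat\Gamma_{j,\mathcal A}(\hat\Gamma_{\mathcal A,\mathcal A})^{-1}S_{\mathcal A}(\beta).$$
Each coordinate has the form $v^{\mathrm T}S(\beta)$. Here $v$ is supported on $\mathcal A$ and at most one further index, has norm at most $C$, and does not depend on the noise in fold $f$.

By Proposition 1(c), the terms $v^{\mathrm T}S^H$ are uniformly $o_P(\sqrt{(\log p)/N})$. Condition on everything except the noise in fold $f$. By Proposition 1(a) and (S.6), with probability tending to one, every $v^{\mathrm T}S^\xi$ is centered with conditional $\psi_2$-norm at most $C/\sqrt N$. A union bound gives
$$\max\{\|\beta^o-\beta\|_\infty,\|S(\beta^o)\|_\infty\}\le C_2\sqrt{(\log p)/N} \tag{S.16}$$
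with probability tending to one, where $C_2$ depends only on $C_0$.

Take $A_2=C_2/\delta$ and $A_3=C_2+A_2/\delta$. Lemma S2 then applies to all ten runs of (3.2). Their outputs have the support and signs of $\beta$, so $\hat{\mathcal A}=\mathcal A$. Finally, $\|S(0)\|_\infty\le\delta\tau+C\|\beta^o\|\le C(1+\|\beta\|)$, which gives the bound on the number of rounds. ∎

### S4. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We first show that
$$\sum_km_k(w_k-\sigma_k^{-2})^2=o_P(N). \tag{S.17}$$
On fold 4,
$$W_1(Y-X\tilde\beta)-\xi=(W_1-I)\xi-W_1Ey-W_1X(\tilde\beta-\beta).$$
The squared norm of each term on the right, summed over sites, is $o_P(N)$:

- For the first, $\xi$ is independent of $W_1$, and $\|W_1-I\|_F^2\le o(m)+Cq=o(m)$ on the good events.
- For the second, $\|W_1Ey\|\le CL\epsilon\sqrt m$.
- For the third, use Proposition 1(a) and (S.6). By Section S3, $\tilde\beta-\beta$ is supported on $\mathcal A$ with probability tending to one and has norm $o_P(1)$.

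Also $\mathsf E(\|\xi\|-\sqrt m\sigma_k)^2\le\operatorname{Var}(\|\xi\|^2)/(m\sigma_k^2)\le C$, and $K=o(N)$. Projection onto $[1/C_0,2C_0]$ cannot increase the distance to $\sigma_k$. Thus $\sum_km_k(\hat\sigma_k-\sigma_k)^2=o_P(N)$, which implies (S.17).

Now work on fold 5. Proposition 1(b), (S.17) and $5m_k/n_k\to1$ give $\|\hat\Gamma_{\mathcal A,\mathcal A}-\Gamma\|=o_P(1)$.

For deterministic $u\in\mathbb R^s$ of bounded norm, put $v=\Gamma^{-1}u$ and $\hat v=(\hat\Gamma_{\mathcal A,\mathcal A}^{\mathrm T})^{-1}u$, both extended by zeros. Then
$$w_kZ\hat v-\sigma_k^{-2}Ev=w_kZ(\hat v-v)+w_k(Z-E)v+(w_k-\sigma_k^{-2})Ev.$$
The squared norms again sum to $o_P(N)$. For the first two terms, use Proposition 1(a), (S.6) and $\|\hat v-v\|=o_P(1)$. For the last, take the expectation given folds 1–4 and use (S.17).

None of these vectors depends on the noise in fold 5. Conditional Chebyshev's inequality and Proposition 1(c) therefore give
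$$u^{\mathrm T}(\beta^o_{\mathcal A}-\beta_{\mathcal A})=\hat v^{\mathrm T}S(\beta)=\frac1{N_0}\sum_k\sigma_k^{-2}(E_5v)^{\mathrm T}\xi_5+o_P(N^{-1/2}). \tag{S.18}$$
The optimization error $\sqrt s\,\tau/N$ is negligible. Averaging over the relabelings gives
$$u^{\mathrm T}(\hat\beta_{\mathcal A}-\beta_{\mathcal A})=\frac1{5N_0}\sum_k\sum_{i=1}^{5m_k}\sigma_k^{-2}(E^{(k)}_{i,\cdot}v)\xi_i^{(k)}+o_P(N^{-1/2}).$$
The summands are independent and centered, with bounded fourth moments. The leading term has variance $(1+o(1))u^{\mathrm T}\Gamma^{-1}u/N$. Take $u=\Gamma^{1/2}D^{\mathrm T}a$ for a unit vector $a$. Lyapunov's theorem and the Cramér–Wold device prove (4.2). ∎

*Proof of Corollary 1.* The conditions of Theorem 1 hold with $K=1$ along every sequence of sites. Thus the probability that a site selects a set other than $\mathcal A$ tends to zero uniformly in $k$. By Markov's inequality, more than half of the sites select exactly $\mathcal A$ with probability tending to one. The vote then returns $\mathcal A$.

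Likewise, (S.17) with $K=1$ and boundedness of the weights give $\max_k\mathsf E(w_k-\sigma_k^{-2})^2\to0$. The local weights are therefore admissible and satisfy (S.17) for the full sample. Each of the five solutions equals the corresponding $\beta^o$ with probability tending to one, and (S.18) finishes the proof. ∎

### S5. Proof of Proposition 2

The product $A$ of a local Gram matrix and its estimated inverse has rank at most $n$. If the entries of $A-I_p$ are bounded by $\Delta'=O(\Delta)=o(1)$, then
$$p^2(1-\Delta')^2\le(\operatorname{tr}A)^2\le n\|A\|_F^2\le n\{p(1+\Delta')^2+p^2\Delta'^2\}.$$
Since $p\ge2n$, this gives $\Delta\gtrsim n^{-1/2}$. Hence (4.3) implies
$$\Lambda\gg pq\sqrt{Ks\log p},\qquad Ks^3M^4\log p\ll n.$$
Together with $\Lambda\gg N$, these prove (1.1) and $s\log p\ll n$.

We have $\|\Psi e_j\|\lesssim M$, so $q\Lambda\le\|\Psi\|_F^2\lesssim pq\log p$. It follows that $q^2\ll\log p$, and so $q+\log(pN)\lesssim K\log p$.

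By Jensen's inequality, each entry of $H\Psi=\mathsf E(X\mid H)$ has $\psi_2$-norm at most $M$. Writing $H=(H\Psi)\Psi^{\mathrm T}(\Psi\Psi^{\mathrm T})^{-1}$ gives $h_k\lesssim M\sqrt{p/\Lambda}$. Consequently,
$$h_k^4q^2\{q+\log(pN)\}\lesssim M^4\ll n,$$
which proves Assumption 2.

Next, $L_k^2\lesssim M^2+q\sqrt{\log p}$, and $\Lambda\gg p$ gives $\epsilon_k^2\lesssim1/\Lambda$. Since $\{s+\log(2Kq)\}M^2\lesssim N$,
$$\{s+\log(2Kq)\}L_k^2\lesssim Nq\sqrt{\log p}\ll\Lambda.$$
This proves the first two conditions of Assumption 3. Finally, $B_k\le\|\phi^{(k)}\|/\sqrt\Lambda=o(N^{-1/2})$, which proves the remaining claims. ∎

### S6. Proof of Theorem 3

On $\Theta$, we may take $C_0=2$, and $h_k=L_k=1$. Part (a) follows from Theorem 2 and Remark 3.

For (b) and (c), pass to a subsequence on which $\Lambda=O(\Lambda_*)$ and one of the following holds:

1. $s=o(\Lambda_*)$ and $\min\{N,\rho\sqrt{sN}\}\ge\Lambda_*/3$;
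2. $\Lambda_*=O(s)$;
3. $s=o(\Lambda_*)$ and $\sqrt{sp/n}\ge\Lambda_*/3$.

Let $\beta=\mathbf 1_{\mathcal A}$ and $u=\mathbf 1_{\mathcal A}/\sqrt s$. For any estimator $\check\beta$, put $\hat t=\sqrt Nu^{\mathrm T}(\check\beta-\beta)$.

*Case 1.* Let $\psi$ be the indicator of $r=\lceil\max\{\Lambda,s\}\rceil$ coordinates outside $\mathcal A$. Put $d=\frac14\min\{r^{-1/2},\rho\sqrt s/r\}$. Consider two models, each the same at all sites and each with $\phi=1$. Their values of $(\beta,\Psi^{\mathrm T},\Sigma,\sigma^2)$ are
$$(\beta,\ \psi,\ I,\ 1)\qquad\text{and}\qquad\big(\beta+du,\ \psi-du,\ I+d(\psi u^{\mathrm T}+u\psi^{\mathrm T})-d^2uu^{\mathrm T},\ 1+d^2\big).$$
The second covariance matrix differs from $I$ by at most $d\sqrt r+d^2<1/2$ in norm. Its off-diagonal absolute row sums are at most $2dr/\sqrt s\le\rho$. Both models therefore belong to $\Theta$.

In both models, a row of $X$ has covariance $I+\psi\psi^{\mathrm T}$. Its covariance with the corresponding entry of $Y-X\beta$ is $\psi$, and that entry has variance 2. The two Gaussian laws of the data thus coincide.

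In (b), $\sqrt Nd$ is bounded away from zero. Oracle efficiency in the first model gives $\liminf\mathsf P(\hat t\le\sqrt Nd/2)>1/2$. In the second it gives $\limsup\mathsf P(\hat t\le\sqrt Nd/2)<1/2$, a contradiction. In (c), $\sqrt Nd\to\infty$, so $\hat t$ and $\hat t-\sqrt Nd$ cannot both be tight.

*Cases 2 and 3.* We choose loadings $\psi^{(k)}$ on $\mathcal A^c$ as follows. In Case 2, take the indicator of $\lceil\Lambda\rceil$ coordinates. In Case 3, draw all entries at all sites independently from $\mathcal N(0,\nu)$, where $\nu=2\Lambda/(p-s)$.

In Case 3 we have $s\le p/n$ eventually, so $\nu\lesssim1/n$. Since $\log(pN)\ll n\le p$, Gaussian and chi-squared tail bounds apply at all sites simultaneously. They give $\|\psi^{(k)}\|_\infty\le1$ and $\|\psi^{(k)}\|^2\ge\Lambda$ with probability tending to one.

Take $a_1\ge0$ fixed and $a_2\ge1$ with $sa_2^4/N\to0$. Put $t=a_2/\sqrt{sN}$ and $t'=\sqrt{1-t^2}$. For each observation, let $H$, $\zeta$ and the entries of the column vector $E$ be independent standard normal variables. Set $H'=t'H-t\zeta$. Define two laws by $X_{\mathcal A}=H\mathbf 1+E_{\mathcal A}$ and
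$$\begin{aligned}\mathsf P:&\quad Y-\beta^{\mathrm T}X=\zeta,& X_{\mathcal A^c}&=H\psi^{(k)}+E_{\mathcal A^c},\\ \mathsf Q:&\quad Y-\beta^{\mathrm T}X=\zeta+a_1u^{\mathrm T}E/\sqrt N,& X_{\mathcal A^c}&=H'\psi^{(k)}+E_{\mathcal A^c}.\end{aligned}$$
Up to prior mass $o(1)$, $\mathsf P$ is a mixture of models in $\Theta$ with coefficient $\beta$ and $\Gamma=I$.

We will use the bound
$$\mathrm{KL}\{\mathcal N(0,A)\,\|\,\mathcal N(0,B)\}\le\tfrac12\|A-B\|_F^2\qquad(A,B\succeq I). \tag{S.19}$$
It holds because the sum of the divergences in the two directions is $\frac12\|B^{-1/2}(A-B)A^{-1/2}\|_F^2$.

To identify $\mathsf Q$, put $\zeta''=tH+t'\zeta$ and $E'=E+t\sqrt s\,\zeta''u$. Both are independent of $H'$. Then
$$X_{\mathcal A}=t'H'\mathbf 1+E'_{\mathcal A},\qquad Y-\beta^{\mathrm T}X=-tH'+t'\zeta''+a_1u^{\mathrm T}E/\sqrt N.$$
Regress the last two terms on $E'$. This shows that, given the loadings, $\mathsf Q$ is a model (2.1) with confounder $H'$, idiosyncratic covariance $I+st^2uu^{\mathrm T}$ and coefficient $\beta+du$, where
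$$d=\frac{a_1+t'a_2}{\sqrt N(1+st^2)}.$$
Its confounding coefficient is $-t-dt'\sqrt s=o(1)$, and its noise variance tends to one.

Let $\mathsf P'$ be obtained by replacing this idiosyncratic covariance by $I$ and keeping all other parameters. Up to prior mass $o(1)$, $\mathsf P'$ is a mixture of models in $\Theta$ with $\Gamma=(1+o(1))I$. By (S.19) and data processing, $\mathrm{KL}(\mathsf Q\|\mathsf P')\le a_2^4/(2N)\to0$. Thus the total variation distance between $\mathsf Q$ and $\mathsf P'$ tends to zero.

To compare $\mathsf Q$ with $\mathsf P$, reveal $H$ and apply the chain rule. The variables $(H,E_{\mathcal A},Y-\beta^{\mathrm T}X)$ contribute $a_1^2/2$ over the whole sample. Under $\mathsf Q$ they determine $H'$. It remains to bound the conditional contribution of $X_{\mathcal A^c}$.

In Case 2, this contribution is
$$N\lceil\Lambda\rceil\,\mathsf E(H-H')^2/2\le2N\Lambda t^2.$$

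In Case 3, let $\mathbf H,\mathbf H'\in\mathbb R^n$ collect the values at one site. The $p-s$ columns are conditionally independent centered Gaussian vectors, with covariance $I+\nu\mathbf H\mathbf H^{\mathrm T}$ under $\mathsf P$ and $I+\nu\mathbf H'\mathbf H'^{\mathrm T}$ under $\mathsf Q$. Gaussian fourth moments give
$$\mathsf E\|\mathbf H'\mathbf H'^{\mathrm T}-\mathbf H\mathbf H^{\mathrm T}\|_F^2=2t^2(n^2+n).$$
By (S.19), the contribution is at most $2K(p-s)\nu^2t^2n^2$.

Consequently,
$$\mathrm{KL}(\mathsf Q\|\mathsf P)\le\frac{a_1^2+Ja_2^2}2,\qquad J=\begin{cases}4\Lambda/s&\text{in Case 2},\\ 32n\Lambda^2/(sp)&\text{in Case 3}.\end{cases} \tag{S.20}$$

In (b), $J$ is bounded by a constant $\bar J$. Take $a_1=\bar J$ and $a_2=1$. Convergence along every sequence in $\Theta$ is uniform over $\Theta$, so it passes to the mixtures. Oracle efficiency would make $\hat t$ converge to $\mathcal N(0,1)$ under $\mathsf P$. It would make $\hat t$ converge to $\mathcal N(\bar J+1,1)$ under $\mathsf P'$, and hence under $\mathsf Q$. Data processing, weak lower semicontinuity of the divergence and (S.20) would then give $(\bar J+1)^2\le\bar J^2+\bar J$, which is false.

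In (c), $J\to0$. Take $a_1=0$, and let $a_2\to\infty$ so slowly that $Ja_2^2\to0$ and $sa_2^4/N\to0$. The total variation distance between $\mathsf P$ and $\mathsf P'$ then tends to zero, while $\sqrt Nd\to\infty$. Uniform $\sqrt N$-consistency is therefore impossible. ∎
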